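# Sparse Rank Learning with One Repeated Judgment per Query

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods for the Normalized Discounted Cumulative Gain (NDCG) train a ranker on importance weighted pairs. Under label noise they are not known to find a good ranker, even when the best ranker is linear and sparse. We study this problem when expected relevance is an arbitrary monotone function of a linear score, and the function may change from query to query. We show that judging one random document per query a second time suffices for efficient learning. For lists of $n$ documents, at least $R$ of them relevant in expectation, a polynomial-time algorithm finds one linear ranker whose NDCG@$K$ regret is $O(\log n/\sqrt{\min(K,R)})$ for every cutoff $K$. No margin, smoothness or distributional assumption is needed. Under an $L_1$ margin $\gamma$, the ranker can be given $O(\gamma^{-2}\log n)$ nonzero weights. Two lower bounds for statistical query algorithms complete the picture. The exponent $1/2$ is optimal for any fixed number of judgments per document, and without the repeated judgment the attainable NDCG can fall from $1-o(1)$ to $o(1)$.

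**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

**General Terms:** Theory, Algorithms

**Keywords:** learning to rank, NDCG, importance weights, sparsity, label noise

## 1. INTRODUCTION

Ranking functions for document retrieval are judged by measures such as NDCG [16] and Mean Average Precision (MAP). These depend on the scores only through the sorted order, so they have no useful gradient.

One family of methods replaces the measure by a smooth objective. Another, represented by LambdaRank [7], prescribes the gradient directly: it sorts the documents and gives each pair an importance weight. Sun, Qin, Tao and Wang [24] treated this as a reduction to weighted pairwise classification, and added $L_1$ truncation to obtain sparse linear rankers. They sought a general way to generate gradients with a guarantee. They left other measures, and the theory of sparsity, to future work.

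Two gaps remain.

First, a regret reduction is conditional. It says that a good pairwise classifier gives a good ranker, but not that the gradient will find one.

Second, labels are not comparable across queries. Assessors differ in strictness and reliability, so the map from score to relevance changes with the query. This is a main reason for using pairwise methods, and it prevents us from fitting one regression function to all the data.

We close both gaps with a small change to the data. Existing gradients compute the weight of a pair and its label from the same judgments. We compute the weights from one set of judgments and take the pair labels from an independent judgment of a single random document. The resulting algorithm, CrossRank, has the following properties.

- It runs in polynomial time and returns one linear ranker with small regret for NDCG at all large cutoffs, for precision and for MAP. The regret bound does not depend on the dimension or on any margin.
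- Under an $L_1$ margin, it returns a sparse ranker from a sample polylogarithmic in the number of features.
- Among statistical query algorithms, its regret exponent is optimal and its extra judgment is necessary.

Section 2 reviews related work. Section 3 defines the problem and states the main theorem. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Regret reductions from ranking to classification were given for AUC in [3, 4] and studied for NDCG in [24]. LambdaLoss [25] interprets lambda gradients through bounds on the measure. Consistency theory [21] concerns minimization over all scoring functions. None of these results shows that a near-optimal *linear* ranker can be found efficiently.

Algorithmic guarantees for linear rankers need stronger assumptions or reach weaker conclusions. Perceptron bounds [9] are useful when the observed labels are nearly separable. The noise tolerance results of [15] assume the same noise for all queries. Query-dependent intercepts and monotone transformations are used as modelling tools in [1, 2].

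The closest result is due to Diakonikolas, Kontonis, Tzamos and Zarifis [13]. In an online bandit setting, they assume that expected rewards are ordered by a linear score, with both a geometric margin and a reward gap $\Delta$. They gain about $\Delta$ per round over a random choice. We assume conditionally independent judgments and one repetition, and we compete with the optimal ranking without a margin or a gap.

Several of our tools are borrowed.

- Isotonic residuals drive the Isotron [18], which assumes one Lipschitz link for all the data.
- Dividing by the current margin, and using the result as a cutting plane, comes from learning halfspaces with Massart noise [8, 10, 11]. Our denominator $\Delta_j$ in the sparse case adapts that of [8].
- Pairs of independent labels separate noise from model error in [17].
- Sparsification by sampling is Maurey's argument, used as in [23].
- Our lower bounds use Fourier analysis as in [6]. Theorem 4 adapts the moment matching and polynomial lifting of [12, 20].

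The main new ingredient is Lemma 1. It constructs nonnegative pair weights that detect top-$k$ regret down to the sampling noise of a single list, up to a logarithm.

## 3. LEARNING FRAMEWORK

Throughout, $n\ge3$ and $d\ge2$. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.1 NDCG

A query $q$ has $n$ documents with feature vectors $x_1,\dots,x_n\in\mathbb R^d$. A judgment of document $i$ gives a gain $Y_i$, for example $2^{\text{grade}}-1$, rescaled to lie in $\{0\}\cup[a_0,1]$. Binary judgments have $a_0=1$.

Let $b_j=1/\log_2(1+j)$ for $j\le K$ and $b_j=0$ for $j>K$. If $\pi_i$ is the position of document $i$, then
$$\mathrm{NDCG@}K(\pi,Y)=\frac{\sum_i b_{\pi_i}Y_i}{\max_\sigma\sum_i b_{\sigma_i}Y_i},$$
with $0/0=0$. Plain NDCG means $K=n$.

### 3.2 Problem Definition

Queries are drawn independently from an unknown distribution. A query includes hidden information, such as the state of its assessor. Given the query, all judgments are independent. Put
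$$p_i=E[Y_i\mid q],\qquad R_q=\sum_i p_i .$$

**Definition 1.** A ranking problem is *linearly ordered* if there is a vector $\beta^*$ such that, almost surely,
$$p_i>p_j\ \Longrightarrow\ \langle\beta^*,x_i-x_j\rangle>0 .$$
It has *margin* $\gamma$ if moreover $\|x_i\|_\infty\le1$, $\|\beta^*\|_1\le1$, and these score differences are at least $\gamma$.

Thus $p_i$ is a nondecreasing function of $\langle\beta^*,x_i\rangle$. The function may be discontinuous or constant, and it may be different for every query.

**Definition 2.** A *training example* consists of the features, one judgment $Y_i$ of each document, a uniformly random index $i_0$, and a second judgment $Y'$ of document $i_0$ with mean $p_{i_0}$.

The *regret* of a ranker for a measure is its expected shortfall from the best ranking of each query. That best ranking may use the hidden information, but not the realized judgments.

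For a vector $\beta$, sort the documents by decreasing $\langle\beta,x_i\rangle$ and break ties by index. Define
$$r_k(\beta,q)=\max_{|S|=k}\sum_{i\in S}p_i-\sum_{i:\pi_i\le k}p_i,\qquad m_k(q)=\max\{1,\min(k,R_q)\}.$$
Note that $0\le r_k\le m_k$.

### 3.3 The Main Theorem

**THEOREM 1.** *Consider any linearly ordered problem whose features are integers of at most $L$ bits. Using $\mathrm{poly}(n,d,L,1/\delta)$ training examples and real arithmetic operations, CrossRank returns with probability at least $1-\delta$ a vector $\beta$ such that*
$$E_q\left[\frac{r_k(\beta,q)}{\sqrt{m_k(q)}}\right]\le C\ln n\qquad\text{for every }k\le n. \tag{1}$$

**THEOREM 2.** *Consider any problem with a known margin $\gamma$. The sparse version of CrossRank achieves (1) with probability at least $1-\delta$, and its output has at most $C\gamma^{-2}\ln n$ nonzero entries. It uses $\mathrm{poly}(n,1/\gamma,\log d,\log(1/\delta))$ examples, and time $d$ times such a polynomial.*

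The algorithm is not told the evaluation measure. The single guarantee (1) covers several measures at once.

**COROLLARY 1.** *Suppose $\beta$ satisfies (1). For all $K\le n$ and $1\le R\le n$, its NDCG@$K$ regret is at most*
$$\Pr(R_q<R)+\frac{C\ln n}{a_0\sqrt{\min(K,R)}} .$$
*For binary judgments, its MAP regret is at most $\Pr(R_q<R)+C\ln n/\sqrt R$, and its precision@$K$ regret is at most $C\ln n/\sqrt K$.*

The regret therefore vanishes as soon as the cutoff and the number of relevant documents grow faster than $\log^2n$.

## 4. CROSSRANK

In this section the documents are numbered by their positions under the current ranker.

### 4.1 Importance Weights

Let $Z\in\mathbb R^n$ have entry $nY'$ at the position of the rejudged document, and zeros elsewhere. Given the query, $Z$ has mean $p$ and is independent of $Y$. Hence, for any weight $W(Y)\ge0$,
$$E\big[W(Y)(Z_j-Z_i)\langle\beta^*,x_j-x_i\rangle\mid q\big]\ge0 .$$
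This gives a general rule for generating gradients: *however the weights use the first judgments, the expected gradient never points away from $\beta^*$.* It remains to choose weights that expose a poor ranking.

Fix $\lambda=C_0\ln n$ for a large absolute constant $C_0$. For a vector $y$ and an interval $I$ of positions, write $y(I)=\sum_{i\in I}y_i$. Let $f$ be the least squares nonincreasing fit to $Y$, and let $e=Y-f$. We use two standard facts [22]: $e$ sums to zero on each level set of $f$, and every prefix sum of $e$ is nonpositive.

---

**Procedure 1** Weights (first judgments $Y$, cutoff $k$)

1. Set $N=\sum_iY_i$, $h=20+\lceil\sqrt{\min(k,N)}/\lambda\rceil$, $\rho=1/h$ and $D=25\lambda/\rho$. For each interval $I$, put
$$\mathrm{lo}(I)=\frac{Y(I)-\lambda/\rho}{(1+\rho)|I|},\qquad \mathrm{up}(I)=\frac{Y(I)+\lambda/\rho}{(1-\rho)|I|}.$$
2. If some interval $P$ lies entirely before an interval $I$ and $\mathrm{lo}(I)-\mathrm{up}(P)\ge\rho/n$, set $v=n^2h\,(\mathbf 1_I/|I|-\mathbf 1_P/|P|)$ and go to Step 6.
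3. Put $g_i=\lfloor h\ln(1/\max(f_i,1/n))\rfloor$ and $t_g=\exp(-\rho g)$. Call $i$ *active* if $f_i\ge1/n$. The *band* $J_g$ is the interval of active positions with $g_i=g$.
4. For each nonempty band, let $\ell=\lceil\lambda/(\rho^2t_g)\rceil$.
   - If $|J_g|<2\ell$, the band is *short*. Set $u_i=e_i$ on it.
   - Otherwise it is *long*. Cut it into consecutive blocks of size $\ell$, joining the remainder to the last block. On block $B$, set $u_i=e_i+(D_B-e(B))/|B|$. Here $D_B$ is $-D$ for the first block, $D$ for the last, and $0$ otherwise.
5. Put $c_g=\rho+1/(1+|g-g_k|)$. Set $v_i=c_gu_i/t_g$ on $J_g$, and $v_i=0$ at inactive positions.
6. Return $W^k_j=-\sum_{i\le j}v_i$ for $j=1,\dots,n-1$.

---

Step 2 handles misorderings that are evident from the first judgments alone. Step 5 concentrates the weight on documents whose fitted relevance is close to that at position $k$. Step 4 keeps the cost of overfitting in a band independent of its length.

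**Lemma 1.** *The weights are nonnegative and sum to at most $U=8n^4$. If $Y_1,\dots,Y_n\in[0,1]$ are independent with arbitrary means $p_1,\dots,p_n$, then*
$$E\sum_{j<n}W^k_j\,(p_{j+1}-p_j)\ \ge\ \frac{\lambda\,r_k}{C\sqrt{m_k}}-C\lambda^2 .$$

Now define
$$\Phi_k(\beta)=E\sum_{j<n}W_j^k\,(Z_{j+1}-Z_j).$$
This quantity can be estimated from training examples. By Lemma 1, any $\beta$ with $\Phi_k(\beta)\le4$ for all $k$ satisfies (1).

### 4.2 Algorithm

---

**Algorithm 1** CrossRank

Repeat:

1. Obtain a candidate $\beta$ from the search rule.
2. Estimate every $\Phi_k(\beta)$ to within $1$ on fresh examples. If all estimates are at most $3$, return $\beta$.
3. Otherwise fix a $k$ whose estimate exceeds $3$. On fresh examples sorted by $\beta$, compute the average $\hat G$ of
$$G=\mathbf 1(q\text{ is regular})\sum_{j:\,x_j\ne x_{j+1}}W_j^k\,(Z_{j+1}-Z_j)\,\frac{x_{j+1}-x_j}{\Delta_j}. \tag{2}$$
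4. Update the search rule with $\hat G$.

---

There are two search rules. Each specifies the denominators $\Delta_j$ and which queries are regular.

**General rule.** Maintain an ellipsoid $\{o+Ay:\|y\|_2\le1\}$, initially the unit ball. Propose $\beta=o+A\xi$, where $\xi$ is uniform on the cube $[-\frac12d^{-3/2},\frac12d^{-3/2}]^d$. Use $\Delta_j=\langle\beta,x_j-x_{j+1}\rangle$. A query is regular if
$$|\langle\beta,x_i-x_j\rangle|\ge\eta\,\|A^\top(x_i-x_j)\|_2\quad\text{for all }i,j,$$
where $\eta$ is fixed in the appendix. Update the ellipsoid with the cut $\langle\hat G,w-o\rangle\ge-\|A^\top\hat G\|_2/(2d)$.

**Sparse rule.** Maintain exponential weights [14] on the $2d$ signed coordinate vectors, with mean $\bar\beta$. Propose the average $\beta$ of $O(\gamma^{-2}\ln n)$ independent draws. Use $\Delta_j=\langle\bar\beta,x_j-x_{j+1}\rangle+\gamma$. A query is regular if $|\langle\beta-\bar\beta,x_i\rangle|\le\gamma/4$ for all $i$. Redraw $\beta$ until a sample confirms that irregular queries have probability at most $1/U$. Update with the reward $\langle\hat G,\cdot\rangle$.

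## 5. LOWER BOUNDS

### 5.1 Model

A *statistical query* (SQ) learner [19] with budget $T$ adaptively asks for the means of at most $T$ functions from examples to $[-1,1]$. Each answer may be wrong by up to $1/T$. The learner may then output any ranker, linear or not.

This model covers CrossRank. It also covers methods that use the data only through approximate averages of polynomially bounded gradients, whatever their importance weights or regularizer.

Both results below use binary judgments, for which $\beta^*$ is NDCG-optimal by equation (8) of the appendix. Linear rankers order $M$ lists in at most $(Mn)^{O(d)}$ ways. Exhaustive search therefore attains regret $\varepsilon$ from $\mathrm{poly}(d,\log n,1/\varepsilon)$ singly judged lists, so the obstacles below are computational.

### 5.2 Results

**THEOREM 3.** *For every $c\ge1$ and $\nu\in(0,1)$ there is an $s$ such that the following holds for all large even $n$ and all $\kappa\ge1$. There is a finite family of problems with $d=n$, $R_q=n/2$, an $s$-sparse $\beta^*$ and margin $1/(2s)$. Every SQ learner with budget $n^c$ that sees $\kappa$ judgments of every document has average NDCG regret at least $\kappa^{-1/2}n^{-1/2-\nu}$ on this family.*

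Hence the exponent in Corollary 1 is optimal. Judging every document a hundred times gives no better exponent than judging one document twice.

**THEOREM 4.** *Let $R<n$ be powers of two, and let $\varepsilon\in(0,1)$ and $c\ge1$. There are $s$ and $\gamma>0$ such that, for all large $d$, some finite family of problems with an $s$-sparse $\beta^*$ and margin $\gamma$ has the following properties.*

*(a) In each problem, the optimal NDCG is at least $1-\exp(-R)-\varepsilon$, and $\Pr(R_q<R/2)\le16/R+\varepsilon$.*

*(b) Every SQ learner with budget $d^c$ that sees one judgment per document has average NDCG at most $C\ln(1+R)/\ln n+\varepsilon$.*

Take $R\approx\ln^3n$ and let $\varepsilon\to0$. With $n+1$ judgments per query, CrossRank attains NDCG $1-o(1)$, in time nearly linear in $d$ for fixed $n$ and $\gamma$. With $n$ judgments, a learner with budget $F(n,\gamma)\,d^c$ attains only $o(1)$, whatever the function $F$.

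## 6. CONCLUSIONS

Taking importance weights and pair labels from independent judgments gives a gradient with an end-to-end guarantee. One repeated judgment per query suffices to learn a linear ranker under arbitrary query-dependent monotone noise, with the best regret exponent available to efficient SQ algorithms. Under a margin, the ranker is also sparse.

The results are asymptotic. The constants and polynomials are large, the bound says nothing for cutoffs as small as ten, and we report no experiments. Future work includes removing the factor $\ln n$, allowing violations of Definition 1, and extending the lower bounds beyond statistical queries.

## APPENDIX

Symbols introduced inside a proof are local to it.

### A. Proof of Lemma 1

**Step 1: the weights are nonnegative and bounded.** This step is deterministic. If Step 2 of the procedure applies, then $v$ sums to zero and $0\le W^k_j\le n^2h\le8n^3$. Suppose it does not apply.

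Fix a band $J$ with level $t=t_g$. It is a union of level sets of $f$. So $e(J)=0$, prefixes of $J$ have $e$-sum at most zero, and suffixes have $e$-sum at least zero. Also $t\ge1/n$, and $(1-\rho)t\le f_i\le t$ on $J$. We claim that every interval $I\subseteq J$ satisfies
$$|e(I)|\le6\rho t|I|+\lambda/\rho. \tag{3}$$

Suppose $e(I)$ exceeds the right side. The part $P$ of $J$ before $I$ has $e(P)\le-e(I)<-\lambda/\rho$, so it is nonempty, and
$$\mathrm{up}(P)\le\frac t{1-\rho},\qquad \mathrm{lo}(I)\ge\frac{(1+5\rho)t}{1+\rho}.$$
Suppose instead that $-e(I)$ exceeds the right side. The part $S$ of $J$ after $I$ has $e(S)\ge-e(I)>\lambda/\rho$, and
$$\mathrm{up}(I)\le(1-5\rho)t,\qquad \mathrm{lo}(S)\ge(1-2\rho)t .$$
Since $\rho\le1/20$, the gap in either case is at least $\rho t\ge\rho/n$. Step 2 of the procedure would then have applied, so (3) holds.

We have $\lambda/\rho^2\le t\ell\le2\lambda/\rho^2$, and blocks are shorter than $2\ell$. So (3) gives $|e(I)|\le D$ for every interval inside a block.

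On a short band, $u=e$ has total zero and nonpositive prefix sums. On a long band, $u(B)=D_B$, so the total is again zero. Let $I$ be a prefix of a block $B$, and let $a=|I|/|B|$. The sum of $u$ from the start of $J$ to the end of $I$ equals

- $e(I)-a(D+e(B))$ in the first block,
- $-D+(1-a)e(I)-a\,e(B\setminus I)$ in a middle block,
- $-e(B\setminus I)-(1-a)(D-e(B))$ in the last block.

Each expression is nonpositive. Hence $W_j^k\ge0$ and $\sum_iv_i=0$.

A long band has $D\le25\rho t\ell\le2n$. So $\sum_J|u_i|\le6n$ on every band, and $W_j^k\le12n^2\le8n^3$. In all cases, summation by parts gives
$$\Gamma:=\sum_jW^k_j(p_{j+1}-p_j)=\sum_iv_ip_i .$$

**Step 2: a likely event.** We use Bernstein's inequality. A sum of independent variables with total variance at most $V$, each within $b$ of its mean, deviates in a given direction by more than $\sqrt{2Vx}+2bx/3$ with probability at most $\exp(-x)$. Take $x=\lambda/29$.

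For a fixed interval $I$ and a fixed $h\in\{20,\dots,20+n\}$, this gives, except with probability $2\exp(-x)$,
$$|Y(I)-p(I)|\le\rho\,p(I)+\lambda/\rho,\quad\text{and so}\quad \mathrm{lo}(I)\le p(I)/|I|\le\mathrm{up}(I). \tag{4}$$

Next fix $h$, a level $t=t_g$ with $g\le h\ln n$, and an interval $J$. Classify and cut $J$ as the procedure would cut a band. Put $\tau_i=t$ if $J$ is short, and $\tau_i=p(B)/|B|$ on each block $B$ if $J$ is long. These numbers do not depend on $Y$. When all $\tau_i/t$ lie in $[1/2,3/2]$, define
$$z_i=p_i/\tau_i-1,\qquad\psi(z)=\min(z^2,|z|),\qquad H_J=\sum_{i\in J}\tau_i\psi(z_i).$$
We claim that, except with probability $\exp(-x)$,
$$\sum_{i\in J}\frac{\tau_i}t\,(Y_i-\tau_i)z_i\ge H_J/4-\lambda. \tag{5}$$

Let $\hat z=\min(z,2)$. Checking the ranges $|z|\le1$, $1<z\le2$ and $z>2$ shows that
$$(1+z)\hat z-z\ge\psi(z),\qquad(1+z)\hat z^2\le6\psi(z)\qquad(z\ge-1).$$
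As $Y_i\ge0$, the left side of (5) is at least $\sum_J(\tau_i/t)(Y_i\hat z_i-\tau_iz_i)$. This sum has mean at least $H_J/2$ and variance at most $27H_J/2$, and each term is within $3$ of its mean. With the stated probability it is at least
$$H_J/2-\sqrt{27H_Jx}-2x\ge H_J/4-29x,$$
which is (5).

There are polynomially many choices of $I,J,h,g$. For large $C_0$, all instances of (4) and (5) therefore hold together with probability at least $1-1/U$. Assume this event. Steps 3 and 4 will show that
$$\rho\,r_k\le16\,\Gamma+C\lambda^2. \tag{6}$$
If Step 2 of the procedure applies, then (4) gives $\Gamma\ge n\ge r_k$, and (6) holds. So assume that it does not apply.

**Step 3: the contribution of a band.** On a block $B$ of a long band, $\lambda/\rho\le\rho t|B|$. Then (3) and (4) give $|\tau_i-t|\le10\rho t\le t/2$. This is trivial on short bands, so (5) applies to every band.

On a short band, $\sum_Ju_ip_i=\sum_Je_i(p_i-\tau_i)$. On a long band the same identity holds with the extra term $D(\tau_{\rm last}-\tau_{\rm first})\ge-500\lambda t$. Thus
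$$\frac1t\sum_Ju_ip_i\ge\sum_J\frac{\tau_i}t(Y_i-\tau_i)z_i+\sum_J\frac{\tau_i}t(\tau_i-f_i)z_i-500\lambda .$$

Consider the second sum. On a block of a long band, $\tau_i$ is constant and $\sum_Bz_i=0$. We may therefore replace $\tau_i-f_i$ by $\max_Bf-f_i$. This lies in $[0,a_B]$, where $a_B=\max_Bf-\min_Bf$, and monotonicity of $f$ gives $\sum_Ba_B\le\rho t$. A short band counts as one block with $a_B=\rho t$.

Only terms with $-1\le z_i<0$ are negative, and $(a_B/t)|z_i|\le z_i^2/8+2a_B^2/t^2$. The second sum is therefore at least
$$-H_J/8-6t\ell\rho^2\ge-H_J/8-12\lambda .$$
With (5), we get $t^{-1}\sum_Ju_ip_i\ge H_J/8-C\lambda$.

There are at most $1+h\ln n$ bands, so $\sum_gc_g\le C\lambda$. Summing over the bands gives
$$\Gamma\ge\tfrac18\sum_gc_gH_{J_g}-C\lambda^2. \tag{7}$$

**Step 4: the regret.** Let $\theta=t_{g_k}$. There are sets $S\subseteq[1,k]$ and $S'\subseteq(k,n]$ of equal size with
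$$r_k=\sum_{i\in S}(\theta-p_i)+\sum_{i\in S'}(p_i-\theta).$$

An inactive position can lie in $S$ only if $k$ is inactive. Then $\theta\le2/n$, so these terms total at most $2$. The inactive positions form a suffix with $Y$-sum at most $1$. By (4), their terms in $S'$ total at most $C\lambda/\rho$.

Now take an active $i\in S\cup S'$ in band $g$. Put $t=t_g$, $l=|g-g_k|$ and
$$\alpha=\frac{\rho(l+1)}{1+\rho(l+1)},\qquad\text{so that}\quad\rho/\alpha=c_g .$$
We have $t\ge\theta$ if $i\in S$, and $t\le\theta$ if $i\in S'$. In both cases
$$|t-\theta|\ge\frac{t\rho l}{1+\rho l}\ge t(\alpha-\rho).$$
Since $|z|\le\alpha/2+2\psi(z)/\alpha$ and $\tau_i\le3t/2$, the term of $i$ is at most
$$\tau_i|z_i|+|\tau_i-t|-|t-\theta|\le11\rho t+2\tau_i\psi(z_i)/\alpha .$$

Because $t\le\min(1,2f_i)$, the levels $t$ of these positions sum to at most $2\min(k,N)$. Also $\rho^2\min(k,N)\le\lambda^2$. Hence $\rho r_k\le2\sum_gc_gH_{J_g}+C\lambda^2$, and (7) gives (6).

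**Step 5: conclusion.** By (4) with $h=20$, we have $N\le2R_q+20\lambda$. So $1/\rho\le C(1+\sqrt{m_k}/\lambda)$.

If $m_k\ge\lambda^2$, then $\rho\ge\lambda/(C\sqrt{m_k})$. If $m_k<\lambda^2$, then $\lambda r_k/\sqrt{m_k}\le\lambda^2$. In both cases (6) gives
$$\Gamma\ge\frac{\lambda r_k}{C\sqrt{m_k}}-C\lambda^2$$
on the likely event. Its complement has probability at most $1/U$, and $\Gamma\ge-U$ always. Taking expectations proves the lemma. ∎

### B. Proofs of Theorems 1 and 2

If the estimates in Step 2 of Algorithm 1 are accurate, any returned vector satisfies (1), and every other round has $\Phi_k(\beta)\ge2$ for the chosen $k$. It remains to bound the number of rounds.

**Proof of Theorem 1.** Let $\mathcal D$ be the finite set of integer vectors $x_i-x_j$ that occur with positive probability together with $p_i>p_j$. Put
$$\mathcal W=\{w:\|w\|_2\le1,\ \langle w,y\rangle\ge0\text{ for all }y\in\mathcal D\}.$$
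The system $\langle w,y\rangle\ge1$, $y\in\mathcal D$, is feasible. By Cramer's rule it has a solution of norm at most $2^{\mathrm{poly}(d,L)}$. Hence $\mathcal W$ contains a ball of radius $2^{-\mathrm{poly}(d,L)}$.

The shallow-cut update [5] encloses the retained part of the ellipsoid in a new ellipsoid. With $a=1/(2d)$, the volume is multiplied by
$$\left(\frac{d^2(1-a^2)}{d^2-1}\right)^{(d-1)/2}\frac{d(1+a)}{d+1}\le\exp\left(-\frac1{16d}\right).$$
If every cut retains $\mathcal W$, the algorithm therefore stops within $T=\mathrm{poly}(d,L)$ rounds. Set $\eta=\delta/(2TUn^2d^2)$.

For $y\ne0$, some coordinate of $A^\top y$ has size at least $\|A^\top y\|_2/\sqrt d$. Conditioning on the other coordinates of $\xi$ gives
$$\Pr_\xi\big(|\langle\beta,y\rangle|<\eta\|A^\top y\|_2\big)\le2\eta d^2 .$$
Take a union bound over pairs and apply Markov's inequality. Irregular queries then have probability at most $1/U$, except with probability $\delta/(2T)$ in each round.

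Let $w\in\mathcal W$. The denominators in (2) are positive, and $(p_{j+1}-p_j)\langle w,x_{j+1}-x_j\rangle\ge0$. So $\langle EG,w\rangle\ge0$. The omitted pairs have equal features and hence equal means. Therefore
$$-\langle EG,\beta\rangle=E\Big[\mathbf 1(\text{regular})\sum_jW_j^k(p_{j+1}-p_j)\Big]\ge\Phi_k(\beta)-1\ge1 .$$

By regularity, $\|A^\top G\|_2\le nU/\eta$. By Hoeffding's inequality, polynomially many examples ensure $\|A^\top(\hat G-EG)\|_2\le1/4$ and accurate estimates of all $\Phi_k$ in all rounds, except with probability $\delta/2$.

Inductively $w$ lies in the current ellipsoid, so $\|A^{-1}(w-\beta)\|_2\le2$. It follows that $\langle\hat G,w-\beta\rangle\ge1/2$, and in particular $\hat G\ne0$. Since $\|\xi\|_2\le1/(2d)$,
$$\langle\hat G,w-o\rangle\ge\langle A^\top\hat G,\xi\rangle\ge-\|A^\top\hat G\|_2/(2d).$$
So the cut retains $\mathcal W$. ∎

**Proof of Theorem 2.** With $s$ draws, Hoeffding's inequality bounds the expected probability of irregular queries by $2n\exp(-s\gamma^2/32)$. This is at most $1/(8U)$ for some $s=O(\gamma^{-2}\ln n)$. With probability at least one half, a candidate therefore has irregular probability at most $1/(4U)$. Sampling distinguishes this case from a probability above $1/U$.

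On a regular query sorted by $\beta$, we have $\Delta_j\ge\gamma/2$, and
$$\frac{\langle\beta^*-\bar\beta,x_{j+1}-x_j\rangle}{\Delta_j}=1+\frac{\langle\beta^*,x_{j+1}-x_j\rangle-\gamma}{\Delta_j}.$$
This is at least $1$ when $p_{j+1}>p_j$, and at most $1$ when $p_{j+1}<p_j$. Its product with $p_{j+1}-p_j$ is therefore at least $p_{j+1}-p_j$. Hence
$$\langle EG,\beta^*-\bar\beta\rangle\ge\Phi_k(\beta)-1\ge1 .$$

Also $\|G\|_\infty\le M:=4nU/\gamma$. Estimating each coordinate to within $1/4$ gives $\langle\hat G,\beta^*-\bar\beta\rangle\ge1/2$ in every round that does not stop.

Exponential weights, tuned for $T$ rounds, bound the sum of these inner products by $CM\sqrt{T\ln 2d}$ [14]. So the algorithm stops within $T=O(M^2\ln 2d)$ rounds. Hoeffding's inequality and a union bound over rounds, redraws and coordinates give the stated sample size. ∎

### C. Proof of Corollary 1

The bound for precision follows from $m_K\le K$. Queries with $R_q<R$ contribute at most $\Pr(R_q<R)$ to the other regrets. So fix a query with $R_q\ge R$.

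If $|X|\le V$, the identity $X/V=X/EV+(X/V)(1-V/EV)$ gives
$$E[X/V]\le\big(EX+\mathrm{sd}(V)\big)/EV .$$

**NDCG.** Let $X$ be the DCG of any competing ranking minus that of $\beta$, and let $V$ be the ideal DCG. Put $\delta_k=b_k-b_{k+1}\ge0$. Then $EX\le\sum_k\delta_kr_k$ and $V=\sum_k\delta_kT_k$, where $T_k$ is the sum of the $k$ largest gains.

Setting one gain to zero lowers $T_k$ by an amount in $[0,1]$, and these amounts sum to at most $T_k$. The Efron–Stein inequality gives $\mathrm{Var}\,T_k\le ET_k\le m_k$. Also
$$T_k\ge a_0\min(k,N)\ge a_0k\Big(1-\prod_i(1-Y_i/k)\Big),$$
so $ET_k\ge a_0k(1-\exp(-R_q/k))\ge a_0m_k/2$.

Put $M=\min(K,R)$ and $M'=\min(K,R_q)\ge M$. Then $\sum_k\delta_km_k\ge M'/\log_2(2+M')$, and $m_k\le\min(k,M)\,M'/M$ for $k\le K$. The function $\ln(2+y)/\sqrt y$ is decreasing up to a constant factor on $y\ge1$. So the regret on this query is at most
$$\frac{C\ln(2+M)}{a_0M}\sum_k\delta_k\sqrt{\min(k,M)}\left(1+\frac{r_k}{\sqrt{m_k}}\right).$$
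Now take expectations, apply (1), and use
$$\sum_k\delta_k\sqrt{\min(k,M)}\le\sum_{j\le\lceil M\rceil}\frac{b_j}{\sqrt j}\le\frac{C\sqrt M}{\ln(2+M)} .$$

**MAP.** Let $F_k$ count the relevant documents in the first $k$ positions. Average precision equals $N^{-1}\sum_k\delta_kF_k(F_k+1)/2$, where now $\delta_k=1/(k(k+1))$ for $k<n$ and $\delta_n=1/n$.

Since $\mathrm{Var}\,F_k\le EF_k\le m_k$, a competing ranking raises the mean of $F_k(F_k+1)/2$ by at most $m_k(r_k+1)$. Taking $V=N$ bounds the regret by
$$R_q^{-1/2}+\sum_k\frac{\delta_km_k^{3/2}}{R_q}\left(1+\frac{r_k}{\sqrt{m_k}}\right).$$
Finally, $m_k^{3/2}/R_q\le\min(k^{3/2}/R,\sqrt k)$ and $\sum_k\delta_k\min(k^{3/2}/R,\sqrt k)\le C/\sqrt R$. Apply (1). ∎

### D. Proofs of Theorems 3 and 4

We first record a fact about independent binary gains. Let $B(j)=\sum_{i\le j}b_i$ and $\mu_i=E[Y_i/B(N)\mid q]$. The expected NDCG is $\sum_ib_{\pi_i}\mu_i$, and
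$$\mu_i-\mu_j=(p_i-p_j)\,E\big[1/B(1+N-Y_i-Y_j)\mid q\big]. \tag{8}$$
The last expectation is at least $1/n$. In particular, sorting by $p$ is optimal.

**Lemma 2.** *Let $\omega:\{\pm1\}^k\to[-2,2]$ have no Fourier coefficient of degree below $M$, and let $F:\{\pm1\}^m\to[-1,1]$. For uniform $z$ and a uniform $k$-subset $S$ of the coordinates,*
$$E_S\big|E_z[F(z)\omega(z_S)]\big|\le2(k/m)^{M/2}.$$

*Proof.* By Cauchy–Schwarz, the squared correlation is at most $4\sum_{I\subseteq S,|I|\ge M}\hat F(I)^2$. Each $I$ lies in $S$ with probability at most $(k/m)^{|I|}$. Parseval's identity and Jensen's inequality finish the proof. ∎

Both proofs compare a family $P_S$ with a reference distribution $P_0$. Suppose that every $\varphi$ with values in $[-1,1]$ satisfies
$$E_S\,|E_{P_S}\varphi-E_{P_0}\varphi|=o(T^{-2}), \tag{9}$$
uniformly in $\varphi$. Fix the learner's coins and answer its $T$ questions according to $P_0$. By Markov's inequality, these answers are valid for all but an $o(1)$ fraction of the $S$. For those $S$, the output is one fixed ranker.

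**Proof of Theorem 3.**

*Construction.* Fix integers $J>4c/\nu$ and $k>J+4c$, and put $s=k+1$ and $m=n-1$. Draw $z$ uniformly from $\{\pm1\}^m$. The first $n/2$ documents have features $(1,z)$, and the others have features $0$.

For a $k$-set $S$, put $u=\sum_{i\in S}z_i$ and $\chi=\prod_{i\in S}z_i$. Choose $\beta^*$ so that the first group has score $(k-1-u)/(2k-1)$. This vector is $s$-sparse and has $L_1$ norm one. The score has size at least $1/(2k-1)$, and it is negative only when $u=k$.

Let $\phi_1,\dots,\phi_J$ be polynomials with $\int_0^1\phi_j(t)t^i\,dt=\mathbf 1(i=j)$ for $0\le i\le J$. Choose $\eta\le1/4$ so small that $1-\sum_jy^j\phi_j(t)\ge0$ for all $t\in[0,1]$ and $|y|\le\eta$. Put $t_0=\eta(k-1-u)/(2k)$. The query has a hidden variable $t$:

- if $\chi=1$, then $t=t_0$;
- if $\chi=-1$, then $t$ has density $1-\sum_jt_0^j\phi_j(t)$ on $[0,1]$.

The two groups have means $1/2+\epsilon t$ and $1/2-\epsilon t$, where $\epsilon=n^{-\nu/2}/(2\sqrt{\kappa n})$. Since $\chi=-1$ forces $u\le k-2$, the problem has the stated margin. Also $R_q=n/2$.

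*Indistinguishability.* In $P_0$, let $t$ be independent of $z$. It is zero with probability $1/2$ and uniform on $[0,1]$ otherwise, so its $j$th moment is $M_j=1/(2j+2)$. Under $P_S$,
$$E[t^j\mid z]=M_j+\chi\,(t_0^j-M_j)\qquad(1\le j\le J).$$
The last term has no Fourier coefficient of degree below $k-J$.

Relative to fair coins, the $\kappa n$ judgments have likelihood $\prod_l(1+2\epsilon t\zeta_l)=\sum_jt^j\Lambda_j$, where the $\zeta_l$ are independent signs. Orthogonality gives $\|\Lambda_j\|_2\le n^{-j\nu/2}$. Let $F_j(z)$ be the mean of $\varphi\Lambda_j$ under fair coins. Then $|F_j|\le n^{-j\nu/2}$ and
$$E_{P_S}\varphi-E_{P_0}\varphi=\sum_{j\ge1}E_z\big[(E[t^j\mid z]-M_j)F_j(z)\big].$$
Apply Lemma 2 to the terms with $j\le J$, and sum the others geometrically. For large $n$, the left side of (9) is at most
$$2J(k/m)^{(k-J)/2}+2n^{-J\nu/2}=o(n^{-2c}).$$

*Regret.* The total discount that a ranking gives to the first group ranges over an interval of length at least $(n/2)(b_{n/2}-b_n)\ge n/(C\ln^2n)$. Rescale this interval to $[0,1]$, and let $\theta(z)$ be the value chosen by the fixed ranker.

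For every $z$, we have $E[|t|\mid z]\ge\eta/(2k)$. By (8), the regret on $P_S$ is at least
$$\frac{\epsilon\eta}{Ck\ln^2n}\,E_z\big|\theta(z)-\mathbf 1(u\ne k)\big|.$$
The indicators for two disjoint sets $S$ differ with probability at least $2^{-k}$. Apply the triangle inequality to a random disjoint pair. The last expectation then averages at least $2^{-k-1}$ over $S$.

Removing an $o(1)$ fraction of the $S$ leaves average regret $\Omega(\epsilon/\ln^2n)$. This exceeds $\kappa^{-1/2}n^{-1/2-\nu}$ for large $n$. ∎

**Proof of Theorem 4.**

*Construction.* Put $l=\log_2(n/R)$ and $\alpha=\varepsilon/(4n(1+l))$. Let $k$ be a large constant and $r=\lfloor\alpha k\rfloor$.

For each $i\le n$ and $j\le l$, take an independent uniform vector $z^{ij}\in\{\pm1\}^m$. A problem is indexed by a tuple $S$ of $k$-sets $S_{ij}$, which are independent when $S$ is uniform. Let $u_{ij}$ be the sum of $z^{ij}$ over $S_{ij}$. The corresponding parity is $\chi(u_{ij})$, where $\chi(u)=(-1)^{(k-u)/2}$. Define
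$$\omega(u)=\chi(u)\left(1-\frac{u^2}{k^2}\right)^r,\qquad p_i=o_i+(1-\alpha)\prod_{j\le l}\frac{1+\omega(u_{ij})}2 , \tag{10}$$
with offsets $o_i\in[0,\alpha]$ chosen next.

*The order is linear.* Let $\mathcal U$ be the set of possible values of $u$ with $|u|\le k^{2/3}$. Outside $\mathcal U$, we have $|\omega|\le\eta:=\exp(-rk^{-2/3})$.

Define $\tilde p_i$ by (10), with $\omega$ replaced by zero outside $\mathcal U$. The numbers $\tilde p_i-o_i$ lie in a common set of size at most $(k+2)^l$. Put $\zeta=\alpha/(4n(k+2)^{2l})$. Choose the offsets one at a time so that $|\tilde p_i-\tilde p_{i'}|\ge\zeta$ always holds for $i\ne i'$. This is possible because each choice must avoid a set of measure at most $\alpha/2$. For large $k$, we have $l\eta\le\zeta/4$.

Let $P$ be the polynomial of least degree that interpolates $\omega$ on $\mathcal U$. Let $Q(u)=1+\Lambda\prod_{y\in\mathcal U}(u-y)^2$, with $\Lambda$ so large that $|P/Q|\le\eta$ at all possible values outside $\mathcal U$. Define $\hat p_i$ by (10), with $P/Q$ in place of $\omega$.

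Both $p_i$ and $\hat p_i$ are within $l\eta$ of $\tilde p_i$. So the scores
$$\hat p_i\prod_{i',j}Q(u_{i'j})$$
have the same order as the $p_i$, with gaps of at least $\zeta/2$. They are polynomials of degree at most $D=2nl|\mathcal U|$ in the $nlk$ selected signs. Their coefficients do not depend on $m$ or $S$.

Give each document its own block of coordinates. Fill it with all multilinear monomials of degree at most $D$ in the $nlm$ signs, and put zeros in the other blocks. The scores are now linear, with sparsity and margin independent of $m$.

Given $d$, take the largest $m$ with $n(nlm+1)^D\le d$, and pad with zeros. Then $m=\Theta(d^{1/D})$. Since $D=O(k^{2/3})$, we can fix $k$ so that $k/(4D)>2c$.

*Part (a).* The variables $Y_i^\circ=\prod_j(1+\chi(u_{ij}))/2$ are independent Bernoulli$(R/n)$. We have $E|\omega-\chi|\le r\,Eu^2/k^2\le\alpha$. Hence
$$\sum_iE|p_i-Y_i^\circ|\le n(1+l)\alpha=\varepsilon/4 .$$
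So $Y=Y^\circ$ except with probability $\varepsilon/4$. Sorting by $Y^\circ$ therefore achieves NDCG at least $1-\exp(-R)-\varepsilon$.

Let $N^\circ=\sum_iY_i^\circ$. Markov's inequality gives $\Pr(|R_q-N^\circ|\ge R/4)\le\varepsilon$, and Chebyshev's gives $\Pr(N^\circ\le3R/4)\le16/R$. This proves (a).

*Part (b).* Let $P_0$ have the same features, with every $\omega(u_{ij})$ in (10) replaced by zero. Given the features, the mean of $\varphi$ is affine in each of these $nl$ values, with slope of size at most one.

Replace the values by zero one at a time. Each step changes the mean by $E[F(z^{ij})\,\omega(u_{ij})]$, where $|F|\le1$ and $F$ does not depend on $S_{ij}$. The function $\omega$ has no Fourier coefficient of degree below $k-2r\ge k/2$. By Lemma 2, the left side of (9) is at most
$$2nl(k/m)^{k/4}=o(d^{-2c}).$$

Apply the same bound to the NDCG of the fixed output ranker. Its average under $P_S$ is within $o(1)$ of its value under $P_0$.

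Under $P_0$, the judgments are independent of the features. Their law is within total variation distance $n\alpha\le\varepsilon/8$ of independent Bernoulli$(R/n)$ gains. For such gains, every ranking has expected NDCG
$$E\left[\frac{N\,B(n)}{n\,B(N)}\right]\le\frac{B(n)}n\,E\log_2(1+N)\le\frac{C\ln(1+R)}{\ln n}.$$
This proves (b). ∎
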